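\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}

\begin{document}
\title{A Black-Box Reduction for Deterministic Streaming Submodular Maximization under Any Down-Closed Constraint of Bounded Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Streaming algorithms for submodular maximization are usually designed for one constraint at a time, and then redesigned for non-monotone objectives. We show that, for deterministic one-pass algorithms whose memory is independent of the stream length, one very simple objective decides whether a constraint is tractable. In the \emph{rainbow problem}, every element has one color, and the goal is a feasible set whose colors have maximum total weight.

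Consider any down-closed constraint whose feasible sets have at most $k$ elements. Suppose that its rainbow problem has a deterministic one-pass $\rho$-approximation that stores $M$ elements and works for every arrival order. We turn it into a deterministic one-pass $(\rho^2/3-\epsilon)$-approximation for all non-negative submodular functions. Computation is unrestricted. The memory is independent of the stream length, but triply exponential in $M+k+\log(1/\epsilon)$. In this regime, a class of constraints therefore admits a constant ratio for non-monotone submodular functions if and only if it admits one for the rainbow problem. We also show that linear objectives cannot replace the rainbow problem, and that memory $k^{\Omega(k)}$ can be necessary for a constant ratio even when $\rho=1$ and $M=k^3$.
\end{abstract}

\section{Introduction}

Submodular functions describe objectives with diminishing returns, such as coverage, entropy and graph cuts. In the streaming version of submodular maximization, $n$ elements arrive in adversarial order. The algorithm can keep only a few of them, and it must finally select a feasible set among those it has kept.

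Several constraints are now well understood. Under a cardinality constraint, the optimal one-pass ratio is $1/2$ for monotone functions \cite{BMKK14,FNSZ23}, and also for non-monotone functions if computation is unrestricted \cite{AEFNS22}. Hajiaghayi, Mittal and Monemizadeh \cite{HMM26} recently determined the optimal ratios with near-linear memory for matroids, and for monotone functions under a knapsack with real costs. Each of these results depends closely on the structure of its constraint.

Our starting point is the work of Sun, Zhang and Zhang \cite{SZZ23}. They take two deterministic algorithms for monotone functions, one for a cardinality constraint \cite{BMKK14} and one for $d$ knapsacks \cite{YXC16}, and modify them to handle non-monotone functions. The resulting ratios are $1/6-\epsilon$ and $\frac{1}{4(d+1)}-\epsilon$. Their analysis uses the threshold rules inside the two algorithms. This raises two general questions.

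\textbf{The role of the objective}: Can \emph{every} deterministic streaming algorithm for monotone functions be converted into one for non-monotone functions, whatever the constraint and however the algorithm works?

\textbf{The role of the constraint}: What separates the constraints that admit a constant ratio from those that do not?

We answer both questions for algorithms whose memory is independent of $n$.

\subsection{Our Contribution}

In the \emph{rainbow problem}, there are $k$ colors with known weights, and each element arrives with one color. The value of a set is the total weight of the colors that occur in it. This is the coverage problem in which every element covers a single point. All results below concern deterministic one-pass algorithms with unrestricted computation. The \emph{rank} $k$ is an upper bound on the size of a feasible set.

\begin{itemize}
\item For every down-closed constraint of rank $k$, a $\rho$-approximation for the rainbow problem with memory $M$ yields a $(\rho^2/3-\epsilon)$-approximation for non-negative submodular functions. Its memory depends only on $M$, $k$ and $\epsilon$ (Theorem~\ref{thm:main}). In particular, any algorithm for monotone functions whose memory is independent of $n$ can be used as the black box.
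\item We characterize the constraints whose rainbow problem can be solved exactly with memory independent of $n$. All of them admit the ratio $1/3-\epsilon$ in this regime (Theorem~\ref{thm:exact}). They include a knapsack with real costs intersected with any number of matroids.
\item Colors are necessary. There is a constraint with ratio $1/2$ for linear objectives and memory $k^2$, for which no memory bound independent of $n$ gives a ratio above $1/k$ for submodular objectives (Theorem~\ref{thm:colors}).
\item A large increase in memory is necessary. There are constraints whose rainbow problem is solved exactly with memory $k^3$, but for which every constant ratio for submodular objectives needs memory $k^{\Omega(k)}$ (Theorem~\ref{thm:memory}).
\end{itemize}

The main theorem is a structural result. Its memory bound is triply exponential, so it does not replace the specialized algorithms for particular constraints. Table~\ref{tab:main} compares it with earlier conversions.

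\begin{table}[ht]
\centering\small
\begin{tabular}{lllll}
\hline
Reference & Starts from & Constraint & Objective & Memory\\
\hline\hline
\cite{CK15} & ``compliant'' linear algorithms & matchings, matroids & monotone & polynomial\\
\cite{HKFK20} & algorithms with a stronger guarantee & down-closed & non-monotone & polynomial\\
\cite{SZZ23} & two threshold algorithms & cardinality, $d$-knapsack & non-monotone & polynomial\\
\hline
Theorem~\ref{thm:main} & any deterministic rainbow algorithm & down-closed & non-monotone & triply exp.\\
\hline
\end{tabular}
\caption{Conversions that produce streaming algorithms for submodular maximization. The last column gives the dependence on the rank and on the memory of the original algorithm.}
\label{tab:main}
\end{table}

\subsection{Related Work}

Earlier conversions assume more than an approximation guarantee. Chakrabarti and Kale \cite{CK15} need a weighted algorithm that follows a particular exchange scheme. Haba et al.~\cite{HKFK20} need an algorithm that, even for non-monotone $f$, competes with $f(O\cup A)$ for every feasible $O$, where $A$ is a set that the algorithm also returns. For the matroid secretary problem, Feldman and Zenklusen \cite{FZ18} give a black-box reduction from submodular to linear objectives.

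Memory that is exponential in $k$ but independent of $n$ was studied by Huang et al.~\cite{HKMY22}, who obtain the ratio $1/2$ for monotone functions under a matroid. They also show that, under a partition matroid, beating $k/(2k-1)$ by a constant requires memory $\Omega(n/k)$. Hence our constant $1/3$ cannot be replaced by one larger than $1/2$. Huang and Ward \cite{HW23} use representative sets for matchoids in the same memory regime. Ganguly and Sohler \cite{GS09} show that $d$ knapsacks can be hard in a stream even for linear objectives.

We borrow several ideas. Guessing the marginal values of optimal elements is standard; see for example \cite{HKMY22}. Handling non-monotonicity through disjoint candidate solutions goes back to Gupta et al.~\cite{GRST10}, and is used in \cite{AEFNS22,SZZ23}. Keeping and pruning a list of starting times resembles the smooth histograms of Braverman and Ostrovsky \cite{BO07}. Our pruning rule rests on a Ramsey-type argument instead of smoothness. Ramsey's theorem is also used in \cite{HMM26}, for one knapsack with real costs. Theorem~\ref{thm:memory} combines the truncation technique of Balcan and Harvey \cite{BH18} with a coverage gadget in the style of Indyk et al.~\cite{IMMM14}.

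\subsection{Organization}

Section~\ref{sec:pre} defines the model. Section~\ref{sec:alg} builds the reduction, first with extra knowledge and then without it. Section~\ref{sec:app} gives applications and the two lower bounds. Section~\ref{sec:con} lists open problems.

\section{Preliminaries}
\label{sec:pre}

\begin{definition}[Submodular Function]
A function $f:2^N\to\mathbb{R}$ on a finite set $N$ is submodular if $f(A)+f(B)\ge f(A\cup B)+f(A\cap B)$ for all $A,B\subseteq N$.
\end{definition}

All objectives are non-negative. We write $A+u$ for $A\cup\{u\}$, $f(u)$ for $f(\{u\})$, and $f(B\mid A)$ for $f(A\cup B)-f(A)$. We also write $[k]=\{1,\dots,k\}$ and $x^+=\max\{x,0\}$.

\begin{definition}[Constraint]
A constraint of rank $k$ consists of a possibly infinite set $\Lambda$ of \emph{labels} and a non-empty family $\cI$ of multisets of at most $k$ labels, closed under taking sub-multisets. Every element carries a label. A set of elements is \emph{feasible} if its multiset of labels belongs to $\cI$.
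\end{definition}

For the standardized $d$-knapsack constraint of \cite{SZZ23}, a label is a cost vector in $[1,b]^d$ and $k=\lfloor b\rfloor$. For a matroid, a label is an element of the matroid, and equal labels are parallel.

\begin{definition}[Streaming Algorithm]
The elements $u_1,\dots,u_n$ arrive one at a time, and every finite sequence of labels is a legal input. The algorithm knows the constraint but not $n$. It may query $f$ on sets consisting of stored elements and the arriving element. A discarded element is lost. The output is a feasible set of stored elements. The \emph{memory} is the largest number of elements stored between two arrivals. It is \emph{bounded} if it has an upper bound that depends on neither the stream nor the objective.
\end{definition}

Every algorithm in this paper is deterministic and makes one pass. It is a $\rho$-approximation if its output always has value at least $\rho\cdot\OPT$, where $\OPT$ is the largest value of a feasible set.

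\begin{definition}[Rainbow Problem]
Weights $w_1,\dots,w_k\ge0$ are given in advance. Each element, here called an \emph{item}, has a label and a color in $[k]$. The value of a set of items with color set $J$ is $w(J)=\sum_{i\in J}w_i$.
\end{definition}

This objective is monotone and submodular. We may assume that the output of a rainbow algorithm contains at most one item of each color.

The following lemma says that only a few elements can do much harm to a given set.

\begin{lemma}
\label{le:harm}
Let $g$ be non-negative and submodular, let $X$ be a set, and let $\eta>0$. There is a set $H(g,X)$ of at most $k\,g(X)/\eta$ elements such that $g(X\cup A)\ge g(X)-\eta$ whenever $|A|\le k$ and $A\cap H(g,X)=\emptyset$.
\end{lemma}

\begin{proof}
Take a maximal family of pairwise disjoint sets $A_1,\dots,A_t$, each disjoint from $X$, with $|A_i|\le k$ and $g(A_i\mid X)<-\eta$. Let $H(g,X)$ be their union. By submodularity, $0\le g(X\cup H(g,X))\le g(X)-t\eta$, which gives the size bound. If a set $A$ violated the claim, we could add $A\setminus X$ to the family.
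\end{proof}

\section{Streaming Algorithm for General Constraints}
\label{sec:alg}

Fix a constraint of rank $k$ and a $\rho$-approximation $\cA$ for its rainbow problem, with memory $M\ge1$. To \emph{feed} an element $u$ with color $i$ means to give a copy of $\cA$ a new item with color $i$ and the label of $u$. We store $u$ while the copy holds this item. Since $\cA$ is deterministic, its guarantee holds even if we choose the items by looking at its memory.

Let $1/\epsilon\ge2$ be an integer. Until Section~\ref{sec:onepass}, we assume that we know a number $v>0$ with $f(\emptyset)\le v$ and $f(u)\le v$ for all $u$. Then sets of at most $2k$ elements have value at most $2kv$. Put $\eta=\epsilon v/(2k)$.

Let $O=\{o_1,\dots,o_s\}$ be an optimal set, listed in order of arrival, and let $O_J=\{o_i:i\in J\}$. By optimality and submodularity, $0\le f(o_i\mid O_{[i-1]})\le v$. Let $w_i$ be this marginal value rounded down to a multiple of $\eta$, and let $w_i=0$ for $i>s$. Then
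\begin{equation}
\label{eq:w}
f(O_J)\ge f(\emptyset)+w(J)\ \text{ for all } J\subseteq[s],
\qquad
w([s])\ge \OPT-f(\emptyset)-k\eta .
\end{equation}
We try all vectors in $\{0,\eta,\dots,v\}^k$ in parallel, and analyze the run that uses this vector $w$.

\subsection{Streaming Algorithm Knowing the Arrival Windows}

We begin with an easy case. Suppose that $f$ is monotone, and that we are given consecutive time windows such that $o_i$ arrives in the $i$-th window. At the start of that window, guess $\sigma(A)=\lfloor f(A+o_i)/\eta\rfloor$ for every set $A$ of at most $k$ elements currently held by $\cA$. Keep these elements during the window. Feed an arriving element $u$ with color $i$ if $f(A+u)\ge\eta\sigma(A)$ for all these sets $A$. The number of guesses is bounded, so we can try them all.

\begin{theorem}
If $f$ is monotone and the windows are known, then for the correct guesses the output $S$ of $\cA$ satisfies $f(S)\ge\frac{\rho}{2}\OPT-k\eta$.
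\end{theorem}

\begin{proof}
Every $o_i$ is fed with color $i$, so the color set $J$ of $S$ has $w(J)\ge\rho\,w([s])$. The part $A_i$ of $S$ that precedes window $i$ was held by $\cA$ at the start of that window. Hence
\[
f(S)-f(\emptyset)\ge\sum_{i\in J}f(o_i\mid A_i)-k\eta\ge f(O_J\mid S)-k\eta\ge f(O_J)-f(S)-k\eta .
\]
The claim follows from \eqref{eq:w}.
\end{proof}

The difficulty is that there are about $n^{k-1}$ choices of windows. If we remember only a bounded number of time points, then several elements of $O$ may fall into one interval. Their substitutes from that interval are not tested against each other, and may be worth little together.

We will show that among many intervals there is always one whose interior we can forget. Any optimal elements inside it have substitutes in \emph{other} intervals. A second use of $\cA$, in the analysis only, then selects substitutes from pairwise different intervals.

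\subsection{Plans and Served Intervals}

The \emph{interval} $(t,t']$ consists of $u_{t+1},\dots,u_{t'}$. Set
\[
h=4k^3/\epsilon,\qquad Q=(k+1)2^{M+k}h+kM+1,\qquad R=QM+1 .
\]

A \emph{context} consists of a number $j$, a set $Y$ of stored elements, and $Q$ copies $\cA_1,\dots,\cA_Q$ of $\cA$. The copies have been fed only colors in $[j]$, and all elements they hold lie in $Y$. The \emph{initial context} has $j=0$, $Y=\emptyset$, and fresh copies with weights $w$.

Fix a context with $j<k$. A \emph{type} over a set $Y'$ consists of a non-empty set of colors $C=\{j+1,\dots,j+c\}\subseteq[k]$ and a table
\[
\sigma(A,J)\in\{0,1,\dots,4k^2/\epsilon\}\qquad(A\subseteq Y',\ |A|\le k,\ J\subseteq C).
\]

\begin{definition}[Plan]
A plan turns the context into a new one. There are two kinds.

A \emph{unit plan} has one interval $(t-1,t]$. It feeds $u_t$ with color $j+1$ to all $Q$ copies, adds $u_t$ to $Y$, and increases $j$ by one.

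A \emph{spread plan} has disjoint intervals $I_1,\dots,I_R$, in order of time, and types $\sigma_1,\dots,\sigma_R$ with a common color set $C$. It is executed as follows.
\begin{enumerate}
\item Put $Y_0=Y$. For every $\ell\in[Q]$ and $E\subseteq[R]$, make a copy $\cA_{\ell,E}$ of $\cA_\ell$.
\item For $r=1,\dots,R$, the type $\sigma_r$ is over $Y_{r-1}$. An element $u\in I_r$ \emph{passes} for the color $i\in C$ if
\[
f(A+u)\ge\eta\,\sigma_r(A,\{i\})\quad\text{for all }A\subseteq Y_{r-1}\text{ with }|A|\le k .
\]
For each such $i$, feed $u$ with color $i$ to all copies $\cA_{\ell,E}$ with $r\in E$. At the end of $I_r$, let $Y_r$ consist of $Y_{r-1}$ and all elements held by the copies.
\item Put $E_1=[R]$. For $\ell=1,\dots,Q$, let $D_\ell$ be the set of indices $r$ such that $\cA_{\ell,E_\ell}$ holds an element of $I_r$, and put $E_{\ell+1}=E_\ell\setminus D_\ell$.
\end{enumerate}
The new context consists of $j+|C|$, the set $Y_R$, and the copies $\cA_{\ell,E_\ell}$ for $\ell\in[Q]$. An interval $I_r$ is \emph{free} if $r\in E_{Q+1}$.
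\end{definition}

The sets $D_\ell\subseteq E_\ell$ are pairwise disjoint and have size at most $M$. Since $R>QM$, every spread plan has a free interval. All $Q$ copies of the new context were fed the passing elements of a free interval, and none of them holds any of these elements.

Every context we use arises from the initial one by at most $k$ plans. So all the sets $Y_r$ have size at most $y=kRQ2^RM$, and there are at most
\[
T=k\,(4k^2/\epsilon+1)^{2^k(y+1)^k}
\]
types over each of them. Put $F=(2T)^R$.

The algorithm does not know which optimal elements an interval contained. It therefore considers every possibility that is consistent with what it has stored. For a family $\cF$ of disjoint intervals, let $Z(\cF)$ be the union of the sets $Y_r$ over all spread plans, and all prefixes of spread plans, whose intervals belong to $\cF$.

\begin{definition}[Hypothesis]
A hypothesis for $\cF$ is a pair $(g,P)$. Here $g$ is a non-negative submodular function on a finite superset of $Z(\cF)$. It agrees with $f$ on all subsets of $Z(\cF)$, and its singleton values are at most $v$. The tuple $P=(p_i)_{i\in C}$ consists of distinct elements of its ground set, for some non-empty $C=\{j+1,\dots,j+c\}\subseteq[k]$.

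The \emph{type of $(g,P)$} over $Y'\subseteq Z(\cF)$ has color set $C$ and table $\sigma(A,J)=\lfloor g(A\cup P_J)/\eta\rfloor$, where $P_J=\{p_i:i\in J\}$. A hypothesis is a \emph{witness} of a spread plan if its type over $Y_{r-1}$ is $\sigma_r$ for every $r\in[R]$.
\end{definition}

\begin{definition}[Served Interval]
The family $\cF$ \emph{serves} $I\in\cF$ if for every hypothesis $(g,P)$ there are a spread plan with intervals from $\cF$ and an index $r$ such that
\begin{itemize}
\item the plan has a witness, possibly different from $(g,P)$;
\item $I=I_r$ is free, and $\sigma_r$ is the type of $(g,P)$ over $Y_{r-1}$.
\end{itemize}
\end{definition}

Whether $\cF$ serves $I$ depends only on the executions of these plans and on the values of $f$ on subsets of $Z(\cF)$. It can be decided by a finite computation. Indeed, we may restrict $g$ to $Z(\cF)\cup P_C$, and then each of the finitely many types over $Z(\cF)$ imposes a system of linear inequalities on the values of $g$.

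\begin{lemma}
\label{le:serve}
Every family $\cF$ of $F$ disjoint intervals serves one of its members.
\end{lemma}

\begin{proof}
Suppose not. For each $I\in\cF$, choose a hypothesis $\theta_I$ for which the required plan does not exist. We build a spread plan, starting with $\cF$ as the pool of intervals.

Before step $r$, the pool has at least $(2T)^{R-r+1}$ intervals, and $Y_{r-1}$ is determined by the earlier steps. Group the intervals $I$ of the pool by the type of $\theta_I$ over $Y_{r-1}$. Take a largest group. Let $\sigma_r$ be its type, let $I_r$ be its earliest interval, and let the rest of the group be the new pool. The new pool has at least $2(2T)^{R-r}-1\ge(2T)^{R-r}$ intervals.

The interval $I_R$ belongs to every chosen group. Hence all the types have the same color set, and $\theta_{I_R}$ is a witness of the plan. Some $I_r$ is free, and $\sigma_r$ is the type of $\theta_{I_r}$ over $Y_{r-1}$. This contradicts the choice of $\theta_{I_r}$.
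\end{proof}

\subsection{Streaming Algorithm Knowing the Max}

A \emph{process} starts from a context at some time $t_0$, and sees the rest of the stream. It maintains a set of time points, called \emph{markers}, and executes every plan whose intervals have markers as endpoints. A \emph{gap} is an interval between two consecutive markers.

\begin{definition}[Certificate]
A gap of length one may have a \emph{unit certificate}, which uses its two endpoints. A \emph{nested certificate} for a gap $G$ consists of intervals
\[
G\subseteq K_1\subseteq K_2\subseteq\dots\subseteq K_{k+1},
\]
all after time $t_0$, and families $\cF_1,\dots,\cF_k$. Each $\cF_a$ consists of $F$ disjoint subintervals of $K_{a+1}$ and serves $K_a$. The certificate uses the at most $2kF$ endpoints of the intervals in these families.
\end{definition}

Put $L=10k^2F^2$. When there are $2L^k$ gaps, the process \emph{thins} its markers as follows.

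Pair up consecutive gaps into $L^k$ blocks of level $1$. For $a=1,\dots,k$, group the blocks of level $a$ into blocks of level $a+1$, each with $L$ consecutive children. Call a block \emph{served} if some family of $F$ children of its parent serves it. A block of level $1$ is \emph{good} if it and all its ancestors up to level $k$ are served, and \emph{bad} otherwise.

Keep the endpoints of all blocks of level $1$. For each bad block, also keep its middle marker and the markers used by the certificates of its two gaps. Delete all other markers. Every gap inside a good block receives the nested certificate formed by this block and its ancestors. Gaps inside bad blocks keep their certificates.

\begin{algorithm}[ht]
\caption{\textsc{Process}$(\Gamma,t_0)$, Knowing the Max}
\label{alg:process}
\begin{algorithmic}[1]
\State \textbf{Input} a context $\Gamma$ with $j<k$, and a time $t_0$.
\State Make $t_0$ the only marker.
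\For{$t=t_0+1,t_0+2,\dots$}
\State Pass $u_t$ to all unfinished plans and to all child processes.
\State Make $t$ a marker, and give the gap $(t-1,t]$ a unit certificate.
\For{each plan from $\Gamma$ whose endpoints are markers and whose last endpoint is $t$}
\State Store its new context $\Gamma'$. If $\Gamma'$ has $j<k$, start the child \textsc{Process}$(\Gamma',t)$.
\EndFor
\If{there are $2L^k$ gaps}
\State Thin the markers.
\State Delete every plan that has a deleted endpoint, together with its descendant processes.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

Plans are executed without knowing their future intervals. Whenever a marker is created, every unfinished plan, including the empty one, is duplicated once for each way to continue. It may close its current interval at the marker, and it may open its next interval there with any type. Deleted markers never return. Therefore every plan, and every prefix of a plan, whose endpoints are current markers has been executed and is stored.

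\begin{lemma}
\label{le:markers}
A process never has more than $2L^k$ gaps. Every gap has a certificate that uses only current markers.
\end{lemma}

\begin{proof}
Thinning preserves the second property. New certificates use only endpoints of blocks, gaps inside bad blocks do not change, and the markers of their certificates are kept.

By Lemma~\ref{le:serve}, fewer than $F$ of the $L$ children of any block are unserved. So each of the $k$ levels makes at most an $F/L$ fraction of the blocks of level $1$ bad. There are thus at most $kFL^{k-1}$ bad blocks. Each of them keeps at most $1+4kF\le5kF$ additional markers. After thinning, the number of gaps is at most $L^k+5k^2F^2L^{k-1}=\frac32L^k$.
\end{proof}

The full algorithm runs Algorithm~\ref{alg:process} from the initial context at time $0$, once for each weight vector. At the end it outputs the best feasible set of stored elements.

\begin{theorem}
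\label{thm:max}
Let $f$ be non-negative and submodular, with $f(\emptyset)\le v$ and $f(u)\le v$ for all $u$. The algorithm has the following guarantees.
\begin{itemize}
\item Its output is feasible and has value at least $\frac{\rho^2}{3}\OPT-\epsilon v$.
\item It makes one pass and has memory $2^{2^{2^{O(x)}}}$, where $x=M+k+\log(1/\epsilon)$. The same bound holds for the number of copies of $\cA$ that it runs.
\end{itemize}
\end{theorem}

\begin{proof}
We have $Q,R\le2^{O(x)}$ and $y\le2^{2^{O(x)}}$, so $T$, $F$ and $L$ are at most triply exponential in $O(x)$. By Lemma~\ref{le:markers}, a process has at most $(2L^k+2)^{2R}(T+1)^R$ spread plans and prefixes of such plans, and at most $2L^k$ unit plans. Each uses at most $Q2^R$ copies of $\cA$ and $y$ further elements. The tree of processes has depth at most $k$, since every plan increases $j$. This proves the second claim.

We prove the first claim in three steps. We may assume that $s\ge1$.

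\medskip\noindent\textbf{Step 1: A chain of stored plans follows $O$.}
Consider a process that is alive at the end of the stream. Suppose that its context has $j<s$, and that the elements of $O$ after its starting time are exactly $o_{j+1},\dots,o_s$. This holds for the initial process. Look at the certificate of its final gap that contains $o_{j+1}$.

\begin{itemize}
\item Case 1: It is a unit certificate. We choose the unit plan of $o_{j+1}$.
\item Case 2: It is a nested certificate. The $k+1$ numbers $|O\cap K_a|$ are non-decreasing and lie in $[k]$. So $O\cap K_a=O\cap K_{a+1}$ for some $a\le k$. This set equals $O_C$ for some $C=\{j+1,\dots,j+c\}$. The pair $(f,(o_i)_{i\in C})$ is a hypothesis for $\cF_a$, and $\cF_a$ serves $K_a$. We choose the spread plan provided for this hypothesis.
\end{itemize}

In Case 2 the plan has a witness $(g,P)$, and $K_a=I_r$ is free. Both $(g,P)$ and $(f,(o_i)_{i\in C})$ have type $\sigma_r$ over $Y_{r-1}\supseteq Y_0$. Hence
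\begin{equation}
\label{eq:same}
g(B\cup P_J)\ge f(B\cup O_J)-\eta\qquad(B\subseteq Y_0,\ |B|\le k,\ J\subseteq C).
\end{equation}
Moreover, each $o_i$ with $i\in C$ passes for color $i$, so it is fed to all $Q$ copies of the new context. The other intervals of the plan lie in $K_{a+1}\setminus K_a$ and contain no element of $O$.

In both cases the chosen plan is still stored, and it ends before the next element of $O$ arrives. If elements of $O$ remain, we repeat the argument with its child process. We obtain plans $\pi_1,\dots,\pi_z$, in order of time, whose color sets $C_1,\dots,C_z$ partition $[s]$.

Each of the $Q$ copies in the last context has been fed every $o_i$ with color $i$. Let $W_\ell$ be the output that the $\ell$-th copy would give if its input ended there. Then $W_\ell$ is feasible and its colors have weight at least $\rho\,w([s])$.

An item of $W_\ell$ that comes from a unit plan is some $o_i$ with color $i$. We call the elements underlying the other items \emph{substitutes}. In each spread plan, the substitutes of $W_\ell$ lie in intervals $I_r$ with $r\in D_\ell$. So substitutes are not in $O$, and substitutes of different sets $W_\ell$ lie in different intervals.

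\medskip\noindent\textbf{Step 2: Selecting at most one item from each $W_\ell$.}
This step is only part of the analysis. Take a fresh copy $\cA^*$ of $\cA$ with weights $w$. Initially all indices $\ell\in[Q]$ are \emph{active}. For $i=1,\dots,s$, feed $\cA^*$ the item of color $i$, if there is one, from each $W_\ell$ with $\ell$ active. Items from different sets $W_\ell$ count as different items. We deactivate $\ell$ in the following situations, using the sets of Lemma~\ref{le:harm}.
\begin{enumerate}
\item[(a)] At the start, if $W_\ell$ has a substitute in $H(f,O_J)$ for some $J\subseteq[s]$.
\item[(b)] Just before the first color of a spread plan $\pi_q$ with witness $(g,P)$, if $W_\ell$ has a substitute in $H(g,B\cup P_J)$. Here $J$ ranges over the subsets of $C_q$, and $B$ over the sets of at most $k$ elements held by $\cA^*$. These elements lie in the set $Y_0$ of $\pi_q$.
\item[(c)] After each color, if $\cA^*$ holds an item of $W_\ell$.
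\end{enumerate}

Each of the sets $H(\cdot,\cdot)$ has size at most $k\cdot2kv/\eta=h$. Each element is a substitute of at most one $W_\ell$. So we deactivate at most $2^kh+k2^{M+k}h+kM<Q$ indices, and some $W_\ell$ is fed completely. From now on, let $J$ be the color set of the output of $\cA^*$. Then
\begin{equation}
\label{eq:J}
w(J)\ge\rho^2\,w([s]).
\end{equation}
By (c), this output has at most one item from each $W_\ell$. Its underlying elements are therefore distinct, and they form a feasible set $S$. The set $S$ is stored in the last context, and its substitutes lie in pairwise different intervals.

\medskip\noindent\textbf{Step 3: A subset of $S$ has large value.}
For $u\in S$, let $S_{<u}$ be the part of $S$ that arrives before $u$. Let $S_q$ be the part of $S$ with colors in $J_q=J\cap C_q$, and put
\[
\Phi_q=\sum_{u\in S_q}f(u\mid S_{<u})^+,\qquad \Phi=\sum_{q=1}^z\Phi_q .
\]
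Then $f(S)\le f(\emptyset)+\Phi$. Let $S^+$ consist of the elements $u\in S$ with $f(u\mid S_{<u})>0$. This set is feasible, and $f(S^+)\ge f(\emptyset)+\Phi$ by submodularity.

Consider a spread plan $\pi_q$ with witness $(g,P)$, and put $B_q=S_1\cup\dots\cup S_{q-1}$. Let $u\in S_q$ have color $i$ and lie in $I_r$. No other element of $S$ lies in $I_r$. Each earlier element of $S$ was held by one of the copies at the end of its own interval. So $S_{<u}\subseteq Y_{r-1}$. Since $u$ passed for color $i$, we have $f(u\mid S_{<u})\ge g(p_i\mid S_{<u})-\eta$.

If $p_i\notin B_q\cup S_q$, then $g(p_i\mid S_{<u})\ge g(p_i\mid B_q\cup S_q)$. We sum over these colors, and bound the remaining terms of $\Phi_q$ from below by zero. This gives
\begin{align*}
\Phi_q&\ge g(B_q\cup S_q\cup P_{J_q})-f(B_q\cup S_q)-|J_q|\eta\\
&\ge g(B_q\cup P_{J_q})-f(B_q)-\Phi_q-(|J_q|+1)\eta\\
&\ge f(O_{J_q}\mid B_q)-\Phi_q-(|J_q|+2)\eta .
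\end{align*}
The second line uses $f(B_q\cup S_q)\le f(B_q)+\Phi_q$ and Lemma~\ref{le:harm}. The lemma applies because $\cA^*$ held $B_q$ when rule (b) was used, so $S_q$ avoids $H(g,B_q\cup P_{J_q})$. The third line uses \eqref{eq:same}.

For a unit plan, $O_{J_q}=S_q$ and $\Phi_q\ge0$. For the spread plans, the sets $O_{J_q}$ are pairwise disjoint and disjoint from $S$. By submodularity,
\[
2\Phi\ge\sum_{q:\ \pi_q\text{ spread}}f(O_{J_q}\mid B_q)-3k\eta\ \ge\ f(O_J\cup S)-f(S)-3k\eta .
\]
The set $S\setminus O_J$ consists of substitutes, so rule (a) gives $f(O_J\cup S)\ge f(O_J)-\eta$. Together with $f(S)\le f(\emptyset)+\Phi$ and \eqref{eq:w}, this yields $3\Phi\ge w(J)-4k\eta$. Finally, by \eqref{eq:w} and \eqref{eq:J},
\[
f(S^+)\ge f(\emptyset)+\frac{\rho^2\bigl(\OPT-f(\emptyset)-k\eta\bigr)-4k\eta}{3}
\ge\frac{\rho^2}{3}\OPT-2k\eta=\frac{\rho^2}{3}\OPT-\epsilon v. \qedhere
\]
\end{proof}

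\subsection{1-Pass Streaming Algorithm for General Constraints}
\label{sec:onepass}

We remove the knowledge of $v$ by keeping a moving range of guesses, as in \cite{BMKK14,SZZ23}.

\begin{algorithm}[ht]
\caption{1-Pass Reduction to the Rainbow Problem}
\label{alg:main}
\begin{algorithmic}[1]
\State $m=f(\emptyset)$.
\For{each arriving element $u$ such that $\{u\}$ is feasible}
\State $m=\max\{m,f(u)\}$ and $V=\{2^i: i\in\mathbb{Z},\ m\le2^i\le km/\epsilon\}$.
\State Delete the instances with $v\notin V$.
\State For each new $v\in V$, start an instance of the algorithm of Theorem~\ref{thm:max}.
\State Pass $u$ to all instances.
\EndFor
\State \Return the best feasible set of stored elements.
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:main}
Suppose that the rainbow problem of a constraint of rank $k$ has a deterministic one-pass $\rho$-approximation with memory $M$. Then Algorithm~\ref{alg:main} is deterministic and has the following guarantees for every non-negative submodular function.
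\begin{itemize}
\item Its output is feasible and has value at least $(\rho^2/3-3\epsilon)\OPT$.
\item It makes one pass and has memory $2^{2^{2^{O(M+k+\log(1/\epsilon))}}}$.
\end{itemize}
\end{theorem}

\begin{proof}
There are $O(\log(k/\epsilon))$ instances at any time, which gives the memory bound.

Let $m$ have its final value, so $m\le\OPT$. The claim is trivial if $m=0$ or if no element is feasible. Otherwise the final set $V$ contains a number $v$ with $m\le v<2m$. Its instance is never deleted. Every feasible element that arrived before this instance started has $f(u)<\epsilon v/k$. Removing these elements from $O$ loses at most $\epsilon v$. By Theorem~\ref{thm:max}, the output has value at least $\frac{\rho^2}{3}(\OPT-\epsilon v)-\epsilon v\ge(\rho^2/3-3\epsilon)\OPT$.
\end{proof}

For a given constraint, let $\rho_{\rm rb}$, $\rho_{\rm mon}$ and $\rho_{\rm sub}$ be the suprema of the ratios achievable by deterministic one-pass algorithms with bounded memory. The three numbers refer to rainbow, monotone submodular and non-negative submodular objectives, respectively. Each of these classes contains the previous one, so we obtain the following corollary.

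\begin{corollary}
Every constraint of finite rank satisfies $\rho_{\rm rb}^2/3\le\rho_{\rm sub}\le\rho_{\rm mon}\le\rho_{\rm rb}$.
\end{corollary}

\section{Applications and Limits of the Reduction}
\label{sec:app}

\subsection{Constraints with an Exact Rainbow Algorithm}

Let $X$ be a set of labels. A subset $X'\subseteq X$ \emph{represents} $X$ if the following holds for every multiset $B$: if $B+\lambda\in\cI$ for some $\lambda\in X$, then $B+\lambda'\in\cI$ for some $\lambda'\in X'$. Here $+$ denotes multiset addition. The \emph{exchange number} of the constraint is the least $e$ such that every finite $X$ is represented by at most $e$ of its labels.

\begin{theorem}
\label{thm:exact}
The rainbow problem can be solved exactly with bounded memory if and only if the exchange number is finite. In that case, for every $\epsilon>0$, non-negative submodular functions have a $(1/3-\epsilon)$-approximation with bounded memory.
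\end{theorem}

\begin{proof}
Let the exchange number be $e$. For each color, keep at most $e$ items whose labels represent all labels seen with that color. This can be maintained in one pass because representation is transitive. The items of a feasible set with distinct colors can be replaced, one at a time, by stored items of the same colors. So memory $ke$ suffices.

Conversely, run an exact algorithm with unit weights, and feed it a set $X$ with color $1$. Let $X'$ be the labels it holds. If $B+\lambda\in\cI$ for some $\lambda\in X$, continue by feeding $B$ with colors $2,\dots,|B|+1$. The output must contain all these colors and color $1$. Hence $X'$ represents $X$.

The last claim follows from Theorem~\ref{thm:main}.
\end{proof}

Here is a broad family of examples. Give each label one of finitely many classes and a real cost. Let $\cI_0$ be any constraint of rank $k$ in which feasibility is preserved when a label is replaced by one of the same class and no larger cost. This covers a knapsack, packing into several bins, and $d$ knapsacks whose cost vectors lie on finitely many rays.

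\begin{corollary}
The intersection $\cI$ of $\cI_0$ with any finite number of matroids on $\Lambda$ has finite exchange number. It therefore admits a $(1/3-\epsilon)$-approximation with bounded memory.
\end{corollary}

\begin{proof}
Scan the labels of $X$ in one class by increasing cost. Keep a label if it feasibly extends some multiset that no previously kept label feasibly extends. The kept labels $\lambda_1,\lambda_2,\dots$ represent this class of $X$. There are multisets $B_j$ with $B_j+\lambda_j\in\cI$ and $B_j+\lambda_i\notin\cI$ for $i<j$. Since $B_j+\lambda_i\in\cI_0$, the set $B_j$ spans $\lambda_i$ in one of the matroids.

If too many labels are kept, Ramsey's theorem gives $k+1$ of them for which this matroid is the same for all pairs. As $B_j$ does not span $\lambda_j$, none of these labels is spanned by the earlier ones, so they are independent. But the first $k$ of them are spanned by a single set $B_j$ of size at most $k-1$, a contradiction.
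\end{proof}

\subsection{Linear Objectives Do Not Suffice}

\begin{theorem}
\label{thm:colors}
For every $k$ there is a constraint of rank $k$ such that non-negative linear functions have a $1/2$-approximation with memory $k^2$, but $\rho_{\rm rb}\le1/k$.
\end{theorem}

\begin{proof}
The labels are the cells of a table with $k$ rows and infinitely many columns. A multiset of at most $k$ cells is feasible if it lies in one row or in one column.

For a linear function, store the $k$ heaviest elements of each row. The stored part of $O$ is feasible. If $o$ is the heaviest element of $O$ that is not stored, then the $k$ stored elements in its row weigh at least as much as the unstored part of $O$. One of these two feasible sets has value at least $\OPT/2$.

Now take a rainbow algorithm with memory $M$. Use unit weights, let the color of a cell be its row, and start with $kM+1$ columns. Present the rows one after another, each restricted to the remaining columns. After each row, remove the columns of the stored items. Some column is never removed, so $\OPT=k$. The algorithm never stores two items of one column, so its output has at most one color.
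\end{proof}

\subsection{Exponential Memory Is Necessary}

\begin{theorem}
\label{thm:memory}
Let $\alpha\ge2$ be an integer, let $k\ge4\alpha^3$ be a prime, and put $r=\lfloor k/(4\alpha^3)\rfloor$. There is a constraint of rank $k$ with the following properties.
\begin{itemize}
\item Its rainbow problem can be solved exactly with memory $k^3$.
\item Every deterministic one-pass algorithm with ratio greater than $6/\alpha$ for monotone submodular functions has memory at least $k^r$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\Lambda=\mathbb{F}_k^2$. Identify each of the $k^{r+1}$ polynomials $\varphi$ of degree at most $r$ with its graph in $\Lambda$. Two graphs share at most $r$ points. The members of $\cI$ are the subsets of these graphs, without repeated labels. Storing one item for each label and color solves the rainbow problem.

\emph{The objective.} The elements are the pairs $(\lambda,\varphi)$ with $\lambda\in\varphi$, and such a pair has label $\lambda$. Let $O_\varphi$ be the set of the $k$ elements with second entry $\varphi$. Take independent events $X_{\lambda,\varphi}$ of probability $1/\alpha$. For a set $S$ of elements and a set $\cC$ of polynomials, define
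\[
\Psi(S,\cC)=\alpha\sum_{\lambda\in\Lambda}\Pr\Bigl[\bigcup_{\varphi:(\lambda,\varphi)\in S}X_{\lambda,\varphi}\ \cup\bigcup_{\varphi\in\cC:\lambda\in\varphi}\overline{X_{\lambda,\varphi}}\Bigr]-\Bigl((\alpha-1)k-\frac k\alpha\Bigr)|\cC| .
\]
This is a coverage function minus a linear function. So it is submodular in the pair $(S,\cC)$, and it is monotone in $S$.

A label that lies on $c\ge1$ graphs of $\cC$ contributes at least $\alpha-1\ge(\alpha-1)c-\alpha\binom c2$ to the first term. Hence, for $|\cC|\le4\alpha$,
\begin{equation}
\label{eq:psi}
\Psi(\emptyset,\cC)\ge\frac k\alpha|\cC|-\alpha r\binom{|\cC|}{2}\ge\frac{k}{2\alpha}|\cC| .
\end{equation}
Put
\[
f(S)=\min\Bigl\{k,\ \min_{|\cC|\le2\alpha}\Psi(S,\cC)\Bigr\}.
\]
This function is non-negative and monotone. To check submodularity, take sets $S$ and $S'$. If one of them has value $k$, the inequality follows from monotonicity. Otherwise let $\cC$ and $\cC'$ attain the two minima. Then
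\[
f(S)+f(S')\ge\Psi(S\cup S',\cC\cup\cC')+\Psi(S\cap S',\cC\cap\cC')\ge f(S\cup S')+f(S\cap S').
\]
In the last step, if $|\cC\cup\cC'|>2\alpha$, then the first term is at least $k$ by \eqref{eq:psi}.

\emph{Two estimates.} If $|\cC|\le2\alpha$, then at least $k-2\alpha r\ge k/2$ labels of $\varphi$ lie on no graph of $\cC\setminus\{\varphi\}$. Each of them contributes exactly $1$ to $\Psi(O_\varphi,\cC)-\Psi(\emptyset,\cC)$. So $f(O_\varphi)\ge k/2$.

On the other hand, let $S$ be a feasible set with labels on $\varphi$. An element of $S$ adds $1$ to $\Psi(\cdot,\{\varphi\})$ if it is in $O_\varphi$, and $1/\alpha$ otherwise. Since $\Psi(\emptyset,\{\varphi\})=k/\alpha$, we get $f(S)\le2k/\alpha+|S\cap O_\varphi|$.

\emph{The stream.} Suppose that the memory is less than $k^r$. For each $\xi\in\mathbb{F}_k$ in turn, present the element $((\xi,\varphi(\xi)),\varphi)$ for every remaining polynomial $\varphi$. Then remove each $\varphi$ for which an element of $O_\varphi$ is stored. Fewer than $k^{r+1}$ polynomials are removed, so some $O_\varphi$ is presented completely and $\OPT\ge k/2$. The algorithm stores at most one element of each $O_\varphi$. Its output has value at most $2k/\alpha+1\le3k/\alpha$, so its ratio is at most $6/\alpha$.
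\end{proof}

\section{Conclusion and Future Work}
\label{sec:con}

For deterministic one-pass algorithms with bounded memory, the rainbow problem determines the best ratio for non-monotone submodular maximization under every constraint of finite rank, up to a square and a factor of $3$.

Several gaps remain. We do not know whether the square is necessary. It comes from using the black box twice, and it matters when $\rho$ is small, as for $d$ knapsacks with arbitrary real costs. For $\rho=1$, the best constant that holds for all constraints lies between $1/3$ and $1/2$. Our memory bound is triply exponential, while the lower bound is only $k^{\Omega(k)}$. Finally, the proof chooses the input of the black box by inspecting its memory. It therefore does not cover randomized algorithms that are correct only against an oblivious adversary, and a reduction for those would be of interest.

\end{document}
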